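# Short Decks Suffice: Lossy Game Abstraction with Bounds on Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known guarantees for lossy game abstraction bound the loss of a given abstraction, but do not say that a small one exists. We prove that one does, in general-sum sequential games with any number of agents, where each round brings independent public and private cards. Rewards may depend on the cards arbitrarily. Replace every deck by $m$ random draws from it, where $m$ is a fixed polynomial in $1/\epsilon$ and the size $L$ of the action tree. With high probability, every equilibrium of this short-deck game lifts to an $\epsilon$-equilibrium of the original game with nearly the same payoffs, and conversely. The number $m$ does not depend on the sizes of the decks, and the degree of the polynomial does not depend on the number of rounds or agents. We also approximate the whole set of equilibrium payoffs, with strategies attaining them, in time $2^{\mathrm{poly}(L/\epsilon)}$ times a polynomial in the size of the game. Finally, we show that the degree must grow with the number of rounds if even one card is seen by exactly two of three agents.

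**Keywords:** game abstraction, imperfect information, $\epsilon$-equilibrium, sampling, Gaussian width

## 1. INTRODUCTION

A game that is too large to solve is usually replaced by a smaller one, whose equilibrium is then carried back. Lossless abstraction [13] often does not shrink the game enough. Sandholm and Singh [24] showed that lossy abstraction can have guarantees: in general-sum stochastic games, the regret of a lifted equilibrium is bounded by the errors in rewards and transitions. Later work gave such bounds for extensive-form games [18, 19] and for value-based merging in zero-sum Markov games [14].

These bounds are conditional. Little is lost if the merged states are similar, but a game need not have similar states. Sandholm and Singh close by asking how detailed the signal space of a model must be, and by proposing an extension to sequential games.

We answer their question for games with the structure of multi-player poker. Each round brings a public card and one private card per agent, and then the agents act. A card can be any signal, such as a valuation or the noise driving a state transition. Let $L$ bound the number of agents, the number of rounds, and the size of the action tree with the cards left out. We prove three results.

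(i) **A polynomial number of random cards per deck preserves all equilibria** (Theorem 1). In fact it preserves the payoffs and regrets attainable by all strategy profiles. No similarity among cards is assumed.

(ii) **The cards do not cause the computational hardness** (Theorem 2). Near-best approximate equilibria of a game $M$ can be found in time $2^{\mathrm{poly}(L/\epsilon)}\,\mathrm{poly}(|M|)$.

(iii) **It matters that each card is public or private** (Proposition 4). With one partly shared card and $H$ rounds, random decks can require $(L/\epsilon)^{\Omega(H)}$ cards.

The obstacle is overfitting. A strategy in the short-deck game has far more parameters than there are sampled cards, and the solver chooses it after seeing the sample. We show that an agent's best-response value functions nevertheless form a set of small Gaussian width, however many cards remain to be dealt. By duality, the agent's earlier play then matters only through polynomially many bits.

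The closest earlier results concern two special cases. Kearns, Mansour, and Singh [16] use sparse sampling to compute one approximate equilibrium of a stochastic game with a public state. Subsampling theorems for dense constraint satisfaction and free games [3, 6, 1, 9] preserve the optimum of one-round common-payoff games with private cards. Neither line treats the interplay of private and public cards over several rounds.

General results for transferring a coloring from a sample to a whole hypergraph give a tower of exponentials whose height grows with the arity [15]. A polynomial bound is known for the related problem of distance estimation in dense graphs [11]. Bedaywi et al. [8] coarsen the signals of common-interest communication games into exponentially many classes. They allow arbitrary correlation, but their protocol may be longer than the one it competes with. The chance-sampling bound of Zhang and Sandholm [25] grows with the number of deals.

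Our proofs borrow several ideas. Summarizing a subgame by ranges and counterfactual values is standard in poker [10], and recursion on sets of payoffs goes back to [2]. Bounding Gaussian complexity one operation at a time follows [7]. Lemma 1 resembles Le Cam's randomization criterion [20], and comparing averages of sets through support functions follows [5].

Our guarantees are ex ante, whereas those of [24] hold at every state. We do not abstract actions. The polynomial bound is on each deck, so the number of complete deals is still exponential in the number of decks.

Section 2 gives two examples and Section 3 defines the model. Section 4 proves the width bound and Section 5 the abstraction theorem. Section 6 covers algorithms and lower bounds, and Section 7 concludes.

## 2. EXAMPLES OF THE DIFFICULTY IN SHRINKING A DECK

The first example shows that merging cards cannot give a polynomial bound.

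**EXAMPLE 1.** *An agent receives a uniform card in $\{0,1\}^k$. Chance then names a uniform coordinate, and the agent is paid for repeating that bit. The action tree has $O(k)$ nodes.*

*Suppose the cards are merged into $N$ buckets and the agent's play depends only on the bucket. The bucket carries at most $\ln N$ nats about the $k$ independent bits. By Pinsker's inequality, the agent wins with probability at most $1/2+\sqrt{(\ln N)/(2k)}$. So regret $1/4$ requires $N\ge e^{k/8}$.*

We will therefore keep a few cards and discard the rest, but will not require a discarded card to copy the play of a kept one. The second example shows the danger in discarding.

**EXAMPLE 2.** *Agent 1 receives a uniform private card $(a,\beta)\in\{1,\dots,k\}\times\{0,1\}$ and announces a number. Agent 2 hears it and guesses a bit. Both get 1 if the announcement is $a$ and the guess is $\beta$, and 0 otherwise. No profile earns more than $1/2$.*

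*Now keep $m$ random cards. Agent 2 can memorize $\beta$ for each $a$ that occurs only once. The best profile is an equilibrium, and it earns at least $1-m/k$ in expectation.*

So $m$ must grow at least linearly with the action tree. With public cards, Agent 2 can memorize something different for every public history, and one might expect $m$ to have to exceed the number of those histories. We show that it does not.

## 3. FRAMEWORK

### 3.1 Games with public and private cards

The original game $M$ has $n$ agents and $H$ rounds. Its *skeleton* is a finite extensive-form tree with perfect recall, which may contain chance moves and hidden actions. Each information set belongs to a round, and rounds never decrease along a path. The number $L$ is an upper bound on $n$, $H$, and the number of nodes. We put $W=nL$.

Round $t$ begins with a public card $y_t\sim\mu_{0,t}$ and a private card $x_{i,t}\sim\mu_{i,t}$ for each Agent $i$. These *decks* are arbitrary distributions on finite sets, and all draws are independent. At an information set $I$ of round $t$, Agent $i$ knows $I$, the public cards $y_{\le t}$, and its *hand* $x_{i,\le t}$. A strategy maps this knowledge to a distribution over actions.

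Each agent's reward lies in $[0,1]$ and is an arbitrary function of the leaf and all the cards. Let $R_k(z,x,y)\in[0,1]$ be Agent $k$'s reward at leaf $z$, multiplied by the probability of the skeleton's chance moves on the path to $z$.

### 3.2 Values, abstraction, and lifting

For a profile $\sigma$, let $p_i(z\mid x_i,y)$ be the product of Agent $i$'s action probabilities on the path to $z$. Agent $k$'s payoff and best-response value are

$$U_k(\sigma)=\mathbb E\sum_z R_k(z,x,y)\prod_i p_i(z\mid x_i,y),\qquad B_k(\sigma)=\max_{\tau_k}U_k(\tau_k,\sigma_{-k}).$$

Its regret is $B_k-U_k$. A profile is an $\epsilon$-equilibrium if all regrets are at most $\epsilon$. Let $\mathcal C(\mu)\subseteq[0,1]^{2n}$ be the set of vectors $(U_k(\sigma),B_k(\sigma))_k$ over all profiles, when the decks are $\mu$. We compare such sets by the Hausdorff distance $d$ in the maximum norm.

**DEFINITION 1.** *(Short-deck abstraction) To shorten a deck is to replace it by the empirical distribution of $m$ independent draws from it. Equal draws are the same card. The abstract game $M'$, with decks $\mu'$, is obtained by shortening all decks independently.*

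**DEFINITION 2.** *(Lifting) A profile $\sigma$ of $M$ is an $\epsilon$-lift of a profile $\sigma'$ of $M'$ if each of the $2n$ numbers $U_k,B_k$ differs by at most $\epsilon/2$ between the two.*

An $\epsilon$-lift of an equilibrium is thus an $\epsilon$-equilibrium with nearly the same payoffs. We regard strategies as defined on all cards, including those of probability zero.

### 3.3 Gaussian width

The width of a bounded set $A$ in a finite-dimensional Euclidean space is $\omega(A)=\mathbb E\sup_{a\in A}\langle g,a\rangle$, where $g$ is a standard Gaussian vector. Sums of sets are Minkowski sums, and $C$ denotes absolute constants. We use the following standard facts [21, Chapters 3, 4, and 6].

**(G1)** For $c_j\ge0$, $\omega(\sum_jc_jA_j)=\sum_jc_j\omega(A_j)$. Widths add under Cartesian products. The segment $[-a,a]$ has width at most $\|a\|$. If $0\in A$, then $\mathbb E\sup_{a\in A}|\langle g,a\rangle|\le2\omega(A)$.

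**(G2)** (Sudakov–Fernique.) A 1-Lipschitz map does not increase width. Hence, for sets of functions $A_1,\dots,A_r\subseteq L^2(\nu)$, the set of pointwise maxima $\max_jf_j$ with $f_j\in A_j$ has width at most $\sum_j\omega(A_j)$.

**(G3)** (Sudakov.) An $\eta$-separated subset of $A$ has at most $\exp(C\omega(A)^2/\eta^2)$ points.

**(G4)** (Dual Sudakov, due to Pajor and Tomczak-Jaegermann.) For any seminorm $|\cdot|$, the Euclidean ball of radius $\rho$ can be partitioned into at most $\exp(C\rho^2(\mathbb E|g|)^2/\eta^2)$ sets of $|\cdot|$-diameter at most $\eta$.

**(G5)** (Symmetrization.) Let $\hat\nu$ be the empirical distribution of independent $X_1,\dots,X_m\sim\nu$. With independent signs $\xi_j$ and standard Gaussians $g_j$,

$$\mathbb E\sup_f|\mathbb E_{\hat\nu}f-\mathbb E_\nu f|\le 2\,\mathbb E\sup_f\Big|\frac1m\sum_j\xi_jf(X_j)\Big|\le\sqrt{2\pi}\;\mathbb E\sup_f\Big|\frac1m\sum_jg_jf(X_j)\Big|.$$

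For fixed $X_j$ and $N$ functions bounded by $b$, $\ \mathbb E\max_f|\frac1m\sum_j\xi_jf(X_j)|\le b\sqrt{2\ln(2N)/m}$.

## 4. VALUE FUNCTIONS FORM A SMALL SET, HOWEVER LARGE THE DECKS

Throughout this section, fix an agent $i$, a round $t$, and public cards $y_{\le t}$. Write $h=x_{i,\le t}$ for the agent's hand.

Let $s$ range over the agent's sequences of actions in rounds before $t$, including the empty sequence. There are at most $L$ of them. Let $s(z)$ be the one on the path to leaf $z$, and put $Z(s)=\{z:s(z)=s\}$.

A *continuation* specifies the agent's behavior from round $t$ on. We identify it with the products $q(z\mid x_i,y_{>t})$ of its action probabilities in those rounds. By perfect recall, the continuations form a product of convex polytopes, one for each pair $(s,h)$ [17].

A *test* $w$ assigns a number $w_k(z,x_{-i},y_{>t})\in[-1,1]$ to each agent $k$, each leaf, and each value of the other agents' cards and the later public cards. Its *value function* is

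$$V^w(s,h)=\max_q\ \mathbb E\Big[\sum_{z\in Z(s)}\sum_kw_k(z,x_{-i},y_{>t})\,R_k(z,x,y)\,q(z\mid x_i,y_{>t})\ \Big|\ h,\,y_{\le t}\Big].$$

The ordinary best-response values come from the test

$$w_i=\prod_{j\ne i}p_j,\qquad w_k=0\ \text{ for }k\ne i.\tag{1}$$

The other tests measure how Agent $i$ can affect the other agents' values.

**PROPOSITION 1.** *For every $s$ and every distribution $\nu$ on hands, the set $\{V^w(s,\cdot):w\text{ a test}\}\subseteq L^2(\nu)$ has width at most $n|Z(s)|$.*

**PROOF.** By backward induction on the agent's information sets. Let $I$ belong to a round $u\ge t$, and fix the cards $c=(x_{i,t+1},y_{t+1},\dots,x_{i,u},y_u)$. Let $V^w_{I,c}(h)$ be the optimal value from $I$ onward, counting only leaves below $I$. Then

$$V^w_{I,c}(h)=\max_a\Big\{\sum_z\mathbb E\Big[\sum_kw_kR_k(z,x,y)\ \Big|\ h,c\Big]+\sum_{I'}\mathbb E\big[V^w_{I',c'}(h)\mid c\big]\Big\}.\tag{2}$$

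Here $z$ ranges over the leaves for which $(I,a)$ is the agent's last action. The set $I'$ ranges over the agent's information sets that directly follow $(I,a)$, and $c'$ extends $c$ to the round of $I'$.

We claim that $\{V^w_{I,c}\}_w$ has width at most $n$ times the number of leaves below $I$. The cards are independent, so each expectation in (2) is an average whose weights do not depend on $h$.

Consider a leaf term, with all cards other than $h$ fixed. Since $w_k$ does not depend on $h$, the function $h\mapsto\sum_kw_kR_k$ lies in a sum of $n$ segments $[-R_k,R_k]$, each of width at most 1. By (G1), the leaf term ranges over a set of width at most $n$.

By (G1) and induction, the term for $I'$ ranges over a set of width at most $n$ times the number of leaves below $I'$. The sums and the maximum in (2) at most add widths, by (G1) and (G2). Perfect recall ensures that each leaf is counted once, which proves the claim.

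Finally, $V^w(s,\cdot)$ has the form of the expression in braces, with $s$ in place of $(I,a)$ and with $I'$ restricted to rounds $t$ and later. The leaves involved are exactly $Z(s)$. □

The next lemma shows that value functions determine when an agent can reproduce its behavior under different weights on its hands. For weights $\alpha(s,h)\ge0$ and a continuation $q$, define the *effect* $\Phi=\Phi(\alpha,q)$ by

$$\Phi_k(z,x_{-i},y_{>t})=\sum_h\alpha(s(z),h)\ \mathbb E_{x_{i,>t}}\big[q(z\mid x_i,y_{>t})\,R_k(z,x,y)\big].$$

Put $\|\Phi_k\|_1=\sum_z\mathbb E|\Phi_k(z,\cdot)|$ and $\|\Phi\|_1=\sum_k\|\Phi_k\|_1$.

Suppose $\alpha(s,h)$ is the probability of $h$ times the product of the agent's action probabilities along $s$. Then Agent $k$'s payoff given $y_{\le t}$ is

$$\sum_z\mathbb E\Big[\Phi_k(z,x_{-i},y_{>t})\prod_{j\ne i}p_j(z\mid x_j,y)\Big].\tag{3}$$

Replacing $\Phi$ by $\Phi'$ changes (3) by at most $\|\Phi_k-\Phi'_k\|_1$, whatever the other agents play.

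**LEMMA 1.** *For all weights $\alpha,\alpha'$ and every continuation $q$, there is a continuation $q'$ with*

$$\|\Phi(\alpha,q)-\Phi(\alpha',q')\|_1\le\max_w\sum_{s,h}\big(\alpha(s,h)-\alpha'(s,h)\big)V^w(s,h).$$

**PROOF.** Pair tests with effects by $\langle w,\Phi\rangle=\sum_{k,z}\mathbb E[w_k\Phi_k]$, so that $\|\Phi\|_1=\max_w\langle w,\Phi\rangle$. A continuation can be optimized separately for each $(s,h)$, so

$$\max_q\langle w,\Phi(\alpha,q)\rangle=\sum_{s,h}\alpha(s,h)V^w(s,h).$$

Tests and continuations form compact convex sets, and $\Phi$ is linear in the continuation. The minimax theorem gives

$$\min_{q'}\|\Phi(\alpha,q)-\Phi(\alpha',q')\|_1=\max_w\Big[\langle w,\Phi(\alpha,q)\rangle-\sum_{s,h}\alpha'V^w\Big]\le\max_w\sum_{s,h}(\alpha-\alpha')V^w.\qquad\square$$

## 5. EQUILIBRIA OF THE SHORT-DECK GAME LIFT TO THE ORIGINAL GAME

We shorten one deck at a time. The two propositions below hold whatever the other decks are, so their errors add.

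### 5.1 Shortening a private deck

**PROPOSITION 2.** *If $\hat\mu$ is obtained from $\mu$ by shortening one private deck, then $\mathbb E\,d(\mathcal C(\mu),\mathcal C(\hat\mu))\le6W/\sqrt m$.*

**PROOF.** Let the deck be $\nu=\mu_{i,t}$, and let $\hat\nu$ replace it. The functions $V^w$ for Agent $i$ and round $t$ do not depend on this deck. Define

$$\Delta=\mathbb E_{y_{\le t},\,x_{i,<t}}\sum_s\sup_w\big|\mathbb E_{x_{i,t}\sim\hat\nu}V^w(s,x_{i,\le t})-\mathbb E_{x_{i,t}\sim\nu}V^w(s,x_{i,\le t})\big|.$$

Fix $y_{\le t}$, $x_{i,<t}$, and $s$. The zero function is a value function. By (G5), (G1), and Proposition 1 applied to the empirical distribution, the supremum has expectation at most $2\sqrt{2\pi}\,n|Z(s)|/\sqrt m$. Hence $\mathbb E\Delta\le6W/\sqrt m$. It remains to show that the Hausdorff distance is at most $\Delta$.

Take any profile in either of the two games. Keep the other agents' strategies, and keep Agent $i$'s behavior before round $t$. For each $y_{\le t}$, this behavior defines weights $\alpha$ in the given game and $\alpha'$ in the other one. Use Lemma 1 to choose Agent $i$'s continuation in the other game.

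Averaged over $y_{\le t}$, the two effects differ by at most $\Delta$. By (3), every $U_k$ changes by at most $\Delta$. This holds for all strategies of the other agents, so it also holds for $B_k$ with $k\ne i$.

For the remaining number, use the test (1):

$$B_i=\max_r\ \mathbb E\sum_sr(s\mid x_{i,<t},y_{<t})\,V^w(s,x_{i,\le t}).$$

Here the maximum is over Agent $i$'s behavior before round $t$, and $r\in[0,1]$ is the product of its probabilities along $s$. For each $r$, changing the deck changes the expression by at most $\Delta$. The same is therefore true of $B_i$. □

### 5.2 Shortening a public deck

A public card is harder, because all agents react to it and their joint possibilities do not form a convex set. Fix the round $t$ and the earlier public cards $y_{<t}$. In this subsection $y$ denotes the card $y_t$.

Let $\mathcal H_i$ be the space of functions of $(s,x_{i,<t})$, with inner product $\langle v,v'\rangle=\sum_s\mathbb E[vv']$. A *range* $r_i\in\mathcal H_i$ is a function with values in $[0,1]$. Agent $i$'s behavior before round $t$ defines a range, namely the product of its probabilities along each $s$. Define

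$$\mathcal V_i(y)=\{\mathbb E_{x_{i,t}}V^w:w\text{ a test}\}\subseteq\mathcal H_i,\qquad|v|_{i,y}=\sup_{V\in\mathcal V_i(y)}|\langle v,V\rangle|.$$

Apply Proposition 1 for each fixed $x_{i,t}$, average, and sum over $s$. By (G1),

$$\omega(\mathcal V_i(y))\le W\qquad\text{and}\qquad\mathbb E|g|_{i,y}\le2W.\tag{4}$$

Given $y$, ranges $r=(r_i)_i$, and continuations $(q_i)_i$, put $p_i=r_iq_i$. The *outcome* is the vector $o=(u_i,b_i)_i$ with the following entries:

- $u_i\in[0,L]$ is the conditional payoff $\mathbb E[\sum_zR_i\prod_jp_j\mid y_{\le t}]$.
- $b_i=\mathbb E_{x_{i,t}}V^w\in\mathcal V_i(y)$, where $w$ is the test (1). Its entries at $s$ lie in $[0,|Z(s)|]$.

Put $\|o\|_1=\sum_i(|u_i|+\sum_s\mathbb E|b_i|)$, which is at most $2W$. Let $d_1$ be the Hausdorff distance in this norm. Let $K_y(r)$ be the compact set of outcomes over all continuations.

**LEMMA 2.** $d_1(K_y(r),K_y(r'))\le2\sum_i|r_i-r'_i|_{i,y}$.

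**PROOF.** It suffices to change one range $r_i$. Apply Lemma 1 with $\alpha$ and $\alpha'$ equal to the probability of the hand times $r_i$ and $r'_i$. This gives a new continuation for Agent $i$ with $\|\Phi-\Phi'\|_1\le|r_i-r'_i|_{i,y}$. Keep all other continuations.

The vector $b_i$ does not depend on Agent $i$'s play, so it is unchanged. Each $u_k$ changes by at most $\|\Phi_k-\Phi'_k\|_1$, by (3).

For $k\ne i$, an entry of $b_k$ is a maximum over $q_k$ of expressions like (3), conditioned on $x_{k,<t}$ and restricted to the leaves of one sequence. It changes by at most the conditional expectation of $|\Phi_k-\Phi'_k|$, summed over those leaves. So $b_k$ also changes by at most $\|\Phi_k-\Phi'_k\|_1$ in norm. Summing over $k$ proves the lemma. □

**PROPOSITION 3.** *If $\hat\mu$ is obtained from $\mu$ by shortening one public deck, then $\mathbb E\,d(\mathcal C(\mu),\mathcal C(\hat\mu))\le Cn^{7/4}L^{5/4}m^{-1/4}$.*

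**PROOF.** Put $\eta=n^{3/4}L^{5/4}m^{-1/4}$, so that the claimed bound is $Cn\eta$. We may assume $\eta\le1$. Let the deck be $\nu=\mu_{0,t}$, let $\hat\nu$ replace it, and define

$$\Delta(y_{<t})=\sup_r\ d_1\Big(\sum_y\hat\nu(y)K_y(r),\ \sum_y\nu(y)K_y(r)\Big).$$

*Step 1: It suffices to bound $\Delta$.* Take a profile in either game. For each $y_{<t}$, let $(\bar u_i,\bar b_i)_i$ be its outcome averaged over $y_t$. Then

$$U_i=\mathbb E_{y_{<t}}\bar u_i,\qquad B_i=\max_{r'_i}\ \mathbb E_{y_{<t}}\langle r'_i,\bar b_i\rangle,$$

where the maximum is over Agent $i$'s behavior before round $t$.

In the other game, keep all behavior before round $t$. For each $y_{<t}$, choose continuations whose averaged outcome is within $\Delta(y_{<t})$ of the given one. Every $U_i$ and $B_i$ then changes by at most the average of $\Delta(y_{<t})$. So we fix $y_{<t}$ and prove $\mathbb E\Delta\le Cn\eta$.

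*Step 2: Heavy cards.* Call $y$ *heavy* if $\nu(y)\ge m^{-1/2}$, and *light* otherwise. Hausdorff distance is subadditive under sums of sets, so we treat the two kinds separately. For a heavy card,

$$\mathbb E|\hat\nu(y)-\nu(y)|\le\sqrt{\nu(y)/m}\le\nu(y)\,m^{-1/4}.$$

Using the same outcome in both games, the heavy cards contribute at most $2Wm^{-1/4}$ in expectation.

*Step 3: The light sums are nearly convex.* Let $\pi$ be $\nu$ or $\hat\nu$. Take a point $\sum_{y\text{ light}}\pi(y)\bar o_y$ with $\bar o_y\in\operatorname{conv}K_y(r)$. Replace each $\bar o_y$ independently by a random element of $K_y(r)$ with mean $\bar o_y$.

An entry confined to $[0,c]$ changes in the weighted sum by at most $c\,(\sum_{y\text{ light}}\pi(y)^2)^{1/2}$ in expectation. Hence some choice moves the sum by at most $2W(\sum_{y\text{ light}}\pi(y)^2)^{1/2}$ in $\|\cdot\|_1$.

The sum of squares is at most $m^{-1/2}$ for $\nu$. For $\hat\nu$, its expectation is at most $m^{-1/2}+m^{-1}$. Replacing both light sums by their convex hulls therefore costs at most $5Wm^{-1/4}$ in expectation, uniformly in $r$.

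*Step 4: The convex hulls are close.* Let $\lambda=(a_i,v_i)_i$, where $a_i\in[-1,1]$ and $v_i\in\mathcal H_i$ has values in $[-1,1]$. These vectors form the dual unit ball of $\|\cdot\|_1$. For light $y$, put

$$\varphi_y(r,\lambda)=\max_{o\in K_y(r)}\sum_i\big(a_iu_i+\langle v_i,b_i\rangle\big),$$

and put $\varphi_y=0$ for heavy $y$. Then $|\varphi_y|\le2W$. The distance between the two convex hulls, maximized over $r$, equals

$$\sup_{r,\lambda}\big|\mathbb E_{\hat\nu}\varphi_y(r,\lambda)-\mathbb E_\nu\varphi_y(r,\lambda)\big|.\tag{5}$$

By Lemma 2, and because $b_i\in\mathcal V_i(y)$,

$$|\varphi_y(r,\lambda)-\varphi_y(r',\lambda')|\le\sum_i\big(2|r_i-r'_i|_{i,y}+|v_i-v'_i|_{i,y}+L|a_i-a'_i|\big).\tag{6}$$

Symmetrize (5) using (G5), and condition on the sampled cards $y^1,\dots,y^m$. The seminorm $|v|_i=\frac1m\sum_j|v|_{i,y^j}$ satisfies $\mathbb E|g|_i\le2W$, by (4). Both $r_i$ and $v_i$ lie in the Euclidean ball of radius $\sqrt L$.

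Use (G4) to partition that ball into sets of $|\cdot|_i$-diameter at most $\eta$. Partition $[-1,1]$ into intervals of length at most $\eta/L$. This divides the parameters $(r,\lambda)$ into $N$ cells, with

$$\ln(2N)\le CnLW^2/\eta^2.$$

By (6), two parameters in the same cell give functions that differ by at most $4n\eta$ on average over the sample. Choose one parameter per cell and apply the last part of (G5). The expectation of (5) is at most

$$8n\eta+4W\sqrt{\frac{2\ln(2N)}m}\le8n\eta+\frac{C(nL)^{5/2}}{\eta\sqrt m}\le Cn\eta.$$

Since $Wm^{-1/4}\le n\eta$, Steps 2 and 3 change only the constant. □

### 5.3 The abstraction theorem

**THEOREM 1.** *There is an absolute constant $C$ such that the following holds for every game $M$ and all $\epsilon,\delta\in(0,1)$. Let $M'$ be the short-deck abstraction with*

$$m\ \ge\ C\,H^4n^7L^5\,\epsilon^{-4}\ln(2/\delta).$$

*With probability at least $1-\delta$, every profile of $M'$ has an $\epsilon$-lift in $M$, and every profile of $M$ is an $\epsilon$-lift of a profile of $M'$. In particular, every equilibrium of either game corresponds to an $\epsilon$-equilibrium of the other whose payoffs are within $\epsilon/2$.*

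**PROOF.** Shorten the $nH$ private decks and the $H$ public decks one at a time, conditioning on the earlier samples. By Propositions 2 and 3, and since $n\le L$,

$$\mathbb E\,d(\mathcal C(\mu),\mathcal C(\mu'))\le\frac{6Hn^2L}{\sqrt m}+\frac{CHn^{7/4}L^{5/4}}{m^{1/4}}\le\frac\epsilon4.$$

Changing one sampled card changes the distribution of deals by at most $1/m$ in total variation. So it changes every $U_k$ and $B_k$, and hence the distance, by at most $1/m$. There are $(n+1)Hm$ sampled cards. By the bounded-differences inequality, the distance exceeds $\epsilon/2$ with probability at most

$$\exp\Big(-\frac{\epsilon^2m}{8(n+1)H}\Big)\le\delta.\qquad\square$$

### 5.4 Extension to dependent cards and stochastic games

Suppose the joint law of the cards has density $f\le D$ with respect to a product distribution. This includes dealing without replacement. Use the product distribution as the decks, and multiply the rewards by $f/D$. Every payoff is divided by $D$, so Theorem 1 applies with accuracy $\epsilon/D$.

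A stochastic game as in [24], with common action sets and normalized total rewards, fits the model by letting each public card be the random seed of a transition. The seed is visible, so it also serves as a public correlation device. Private states driven by private seeds fit in the same way. Here $L$ counts action histories and does not depend on the number of states.

To preserve any other statistic of play with values in $[0,1]$, add an agent who never moves and receives that statistic as its reward.

## 6. ALGORITHMS

Let $|M|$ be the size of the explicit description of $M$, with rational rewards listed for every leaf and deal.

### 6.1 Lifting across private decks by linear programming

Suppose only the private decks are shortened. Then any profile of the abstract game, from any solver, can be lifted in time polynomial in $|M|$ and $m$.

Restore the decks one at a time, as in Proposition 2. Each step minimizes the $\ell_1$ distance in Lemma 1 over a sequence-form polytope, which is a linear program. Round the probabilities between steps to keep the numbers short. Apart from this arbitrarily small rounding error, the total error is bounded, for all profiles at once, by a quantity with expectation at most $6Hn^2L/\sqrt m$.

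### 6.2 Level-by-level algorithm for all equilibrium payoffs

A discarded public card starts a subgame that the abstract solution never saw, so lifting across a public deck involves further solving. We first need a way to average many sets. It uses Maurey's sampling argument [23].

**LEMMA 3.** *Let $\pi$ be a distribution on a finite set. Let each $A_y$ be a list of at most $N$ vectors of norm at most $\rho$, where $N\ge2$. Suppose $A=\sum_y\pi(y)A_y$ has width at most $\rho$, and let $0<\eta\le\rho$.*

*With probability $1-\delta$, one can list $\exp(C\rho^2/\eta^2)$ or fewer points of $A$ such that every point of $A$ is within $3\eta$ of the list. Each listed point comes with choices from the $A_y$ that produce it. The time is $N^{O(\rho^2/\eta^2)}$ times a polynomial in the input size and $\ln(1/\delta)$.*

**PROOF.** Let $\ell=\lceil36\rho^2/\eta^2\rceil$. In one trial, draw $y^1,\dots,y^\ell$ from $\pi$. Enumerate all choices of vectors from $A_{y^1},\dots,A_{y^\ell}$, and let $\bar a$ be their mean. Also enumerate all choices for the at most $\ell$ values with $\pi(y)\ge1/\ell$.

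For each combination, solve a convex quadratic program that picks points of $\operatorname{conv}A_y$ for the remaining $y$, making the weighted sum closest to $\bar a$. Round each of these points independently to an element of $A_y$, preserving its mean. Record the resulting sum.

Fix $a\in A$, and consider the enumerated choices that agree with those producing $a$. Both $\bar a-a$ and the rounding error have mean squared norm at most $\rho^2/\ell$. With probability at least $1/2$, both have norm at most $2\rho/\sqrt\ell$. The recorded point is then within $6\rho/\sqrt\ell\le\eta$ of $a$.

By (G3), $A$ has an $\eta$-net of size $\exp(C\rho^2/\eta^2)$. So $O(\rho^2/\eta^2+\ln(1/\delta))$ trials come within $\eta$ of every net point with probability $1-\delta$. Keep a maximal $\eta$-separated subset of the recorded points. Its size is bounded by (G3). □

**THEOREM 2.** *A randomized algorithm running in time $2^{\mathrm{poly}(L/\epsilon)}\,\mathrm{poly}(|M|)$ outputs, with probability at least $2/3$, a list of profiles of $M$ whose vectors $(U_k,B_k)_k$ come within $\epsilon/2$ of every point of $\mathcal C(\mu)$. The degrees of both polynomials are absolute constants.*

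**PROOF.** Let $\eta=\epsilon/(2L)^c$ for a large absolute constant $c$. Call a number *moderate* if it is $2^{\mathrm{poly}(L/\epsilon)}$. Add a round $H+1$ with one-card decks and no decisions.

*Step 1: Listing value functions.* For each $i$, $t$, and $y_{<t}$, we construct a list $\mathcal N\subseteq\mathcal H_i$ of moderate size. It is closed under negation, its vectors have norm at most $W$, and

$$\sum_y\mu_{0,t}(y)\,|v|_{i,y}\le\max_{V\in\mathcal N}\langle v,V\rangle+\mathrm{poly}(L)\,\eta\tag{7}$$

for every $v$ with values in $[-1,1]$.

Read recursion (2) as a recursion on sets, choosing the terms independently of one another. Average over $x_{i,t}$ and take the product over $s$. This gives a superset of $\mathcal V_i(y)$ that contains $0$. Its vectors have norm at most $W$, and the proof of Proposition 1 shows that its width is at most $W$. Take its union with its negative, and average over $y$. The maximum of $\langle v,\cdot\rangle$ over the resulting set is at least the left side of (7).

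Now carry out these operations approximately. Replace each segment by an $\eta$-grid, and use Lemma 3 for averages. For sums, maxima, and products, list all combinations and keep a maximal $\eta$-separated subset.

All widths are at most $2W$, so (G3) gives one moderate bound on all retained lists. Each operation adds error at most $3\eta$. Inherited errors are averaged at averages and at most added elsewhere, so the total is $O(L\eta)$. Closing the final list under negation gives (7).

*Step 2: Listing ranges.* Fix $y_{\le t}$ and a range $r_i$ for round $t$. The ranges $r_i^+$ for round $t+1$ that the agent can reach by its round-$t$ behavior form a sequence-form polytope $P_i$. Let $\mathcal N$ be the list for round $t+1$.

We use the greedy argument of Frieze and Kannan [12]. Given $r_i^+\in P_i$, start from $v=0$. While some $V\in\mathcal N$ has $\langle r_i^+-v,V\rangle>\eta$, add $(\eta/W^2)V$ to $v$. Each addition lowers $\|r_i^+-v\|^2$ by at least $\eta^2/W^2$. The process therefore stops within $LW^2/\eta^2$ steps.

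The number of possible final vectors $v$ is moderate, and we enumerate them all. For each one, use linear programming to find a point $r'\in P_i$ with $\langle r'-v,V\rangle\le\eta$ for all $V\in\mathcal N$, if one exists. Call these points *representatives*. By (7), every point of $P_i$ is within $\mathrm{poly}(L)\eta$ of a representative in the averaged seminorm. This remains true after rounding behavior probabilities to $O(\log(L/\eta))$ bits.

*Step 3: Recursion.* Put $K(y_{<t},r)=\sum_y\mu_{0,t}(y)K_y(r)$. For $t=H+1$ this is a single point, which we compute directly. For $t=1$ and $r=1$ it is $\mathcal C(\mu)$. Moreover,

$$K_y(r)=\bigcup_{r^+\in\prod_iP_i}\Psi\big(K(y_{\le t},r^+)\big).$$

The map $\Psi$ keeps each $u_i$. It backs up each $b_i$ by one round, maximizing over Agent $i$'s round-$t$ behavior and averaging over $x_{i,t}$. It does not depend on $r^+$ and is 1-Lipschitz in $\|\cdot\|_1$.

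To approximate $K(y_{<t},r)$, recurse on every $y$ and every combination of representatives. Apply $\Psi$ to the results, and average over $y$ using Lemma 3. By (4), the relevant widths and norms are polynomial in $L$. Store with each point the continuations that produce it.

By Lemma 2, restricting to representatives adds $\mathrm{poly}(L)\eta$ to the error in $\|\cdot\|_1$. The same holds for the error from Lemma 3. Errors from later rounds are not amplified, so the final error is at most $H\,\mathrm{poly}(L)\eta\le\epsilon/2$.

All returned lists obey one moderate bound, by (G3). The number of recursive calls is at most the number of public histories times the $H$th power of a moderate number, and that power is moderate. Finally, set the failure probability in Lemma 3 small enough for a union bound over all its uses. □

The list contains an $\epsilon$-equilibrium near the payoffs of every exact equilibrium, including one of maximum welfare. On the event in Theorem 1, it also contains a $2\epsilon$-lift of every profile of $M'$.

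The algorithm can also be run on $M'$, which has at most $m^{(n+1)H}$ deals. Given samplers for the decks and access to the rewards, this approximates $\mathcal C(\mu)$ in time $2^{\mathrm{poly}(L/\epsilon)}$, with no dependence on the sizes of the decks.

### 6.3 Discussion of the assumptions and problem complexity

Some limit on correlation is necessary. A one-round common-payoff game with two arbitrarily correlated private cards is a two-prover game. By the PCP theorem, approximating its value within a constant is NP-hard even with a constant number of actions [4]. So Theorem 2 cannot cover these games unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, its dependence on $L$ cannot be polynomial, because the skeleton alone can encode such a game.

Independence is also not enough for Theorem 1. The following construction uses a polynomial-checking protocol in the style of [22], together with the standard clause–variable game.

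**PROPOSITION 4.** *For every $H$ and all sufficiently large $k$, there is a three-agent common-payoff game with $H+1$ rounds that fits Section 3.1, except that one card is seen by Agents 1 and 2 only. For some $\epsilon$ with $L/\epsilon\le k^3$:*

- *no profile of the game earns more than $1-2\epsilon$;*
- *for $m\le k^H$, the short-deck game has an equilibrium earning 1 with probability at least $3/4$.*

**PROOF.** Let $\mathbb F$ be the field with $2^b$ elements, where $b=\lceil\log_2(4Hk^{H+1})\rceil$. The shared card is a uniform pair $(e,\beta)\in\mathbb F^H\times\{0,1\}$, dealt in round 1. Uniform public cards $c_1,\dots,c_H\in\mathbb F$ are dealt in rounds $2,\dots,H+1$.

Consider messages $f_1,\dots,f_H$ and $v$. Each $f_t$ is a univariate polynomial of degree below $k$ that may depend on $(e,\beta,c_{<t})$. The message $v\in\mathbb F$ may depend only on $c$. The *checks* are

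$$f_1(e_1)=\beta,\qquad f_{t+1}(e_{t+1})=f_t(c_t)\ \ (t<H),\qquad v=f_H(c_H).$$

*With full decks, some check fails with probability at least $1/4$.* Compare $\beta=0$ and $\beta=1$ with the same $e$ and $c$. If both pass all checks, then at some $t$ the two versions of $f_t$ are different polynomials that agree at $c_t$. Both were chosen without seeing $c_t$, so this event has probability at most $Hk/|\mathbb F|\le1/4$. Averaged over $\beta$, the failure probability is at least $3/8$.

*With short decks, all checks can be passed.* The polynomials in $H$ variables of individual degree below $k$ form a space of dimension $k^H$. Given fewer than $k^H$ points, some nonzero polynomial in this space vanishes on all of them. It vanishes at a new uniform point with probability at most $Hk/|\mathbb F|$.

Hence, with probability at least $3/4$, the evaluations at the $m$ sampled points $e$ are linearly independent. Choose a polynomial $P$ with $P(e)=\beta$ on every sampled card. The messages $f_t=P(c_{<t},\cdot,e_{>t})$ and $v=P(c)$ then pass every check.

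*The game.* Each check consists of $b$ linear equations over $\mathbb F_2$ in at most $2kb$ message bits, with coefficients determined by the cards. Introduce bits for the partial sums of each equation, which may depend on all cards. This gives $J\le2(H+1)kb^2$ clauses on three bits each, and they can all be satisfied exactly when the checks hold.

Chance picks a clause and one of its three bits uniformly. If the bit belongs to $v$, Agent 3 is told its name and announces it in the last round. Otherwise Agent 2 does so, in round $t$ for a bit of $f_t$ and in the last round for a partial sum.

Agent 1 is then told only the clause and announces three bits. Everyone gets 1 if these bits satisfy the clause and agree with the single announced bit, and 0 otherwise. Each agent moves at most once, and the skeleton has $L=O(J)$ nodes.

The maximum payoff is attained by pure strategies, and those of Agents 2 and 3 define messages as above. When a check fails, the agents lose with conditional probability at least $1/(3J)$. So with full decks the payoff is at most $1-1/(12J)$. With short decks it can be 1, and a profile earning 1 is an equilibrium.

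Take $\epsilon=1/(24J)$. Then $L/\epsilon=O(H^6k^2\log^4k)$, which is at most $k^3$ for large $k$. □

Thus $(L/\epsilon)^{H/3}$ random cards need not suffice once a single card is partly shared.

## 7. CONCLUSIONS AND FUTURE RESEARCH

We showed that the detail a model needs in its signal space is governed by the size of the action tree. When signals are independent and each is public or private, polynomially many random values per signal preserve every equilibrium up to $\epsilon$. The same width bound makes the search for equilibria exponential only in the action tree and the accuracy.

Several questions remain. Example 2 gives a lower bound linear in $L$, while Theorem 1 has $L^5$, and we do not know the right exponent. Our algorithms read the whole game in order to output strategies. It would be useful to compute a lifted strategy at one information set from only the abstract game and the cards seen there. Finally, one would like guarantees that hold after every history, and a size bound that covers action abstraction as well.
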